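\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\newcommand{\dfn}[1]{\textcolor{blue}{\emph{#1}}}

\begin{document}

\title{Convergence of the Minary Process via Nested Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Connor and Defant proved that the memory matrix of their Minary model converges in distribution, and they found its limiting expectation. We give a short elementary proof of this theorem. After the column averages are subtracted, all of the update maps preserve a common cube. When the updates are composed in reverse order, each matrix entry runs through the midpoints of a nested sequence of intervals, so it converges. The limiting expectation then comes from one scalar identity. The proof applies to every initial matrix, and it enlarges the range of step sizes from $(0,2/3)$ to $(0,1)$.
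\end{abstract}

\maketitle

\section{Introduction}

The usual way to show that a composition of random maps converges in distribution is to show that the maps contract on average. This is awkward when each map changes only a few coordinates, since such a map has Lipschitz constant at least $1$.

The Minary model of Connor and Defant \cite{CD} has this feature. Its state is a matrix, and each step updates a random set of columns. Their main theorem \cite[Theorem~5.1]{CD} says that this matrix converges in distribution and gives a formula for the limit of its expectation.

We prove that theorem without showing that trajectories approach each other. The idea is that an affine function sends a cube to an interval and sends the center of the cube to the midpoint of the interval. The midpoints of nested compact intervals converge, whether or not the lengths tend to $0$. We therefore only need an invariant cube, and the triangle inequality supplies one.

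The whole proof is in Section~\ref{sec:limits}. Section~\ref{sec:stationary} is a supplement that recovers two facts obtained along the way in \cite{CD}: the stationary law is unique, and the convergence is exponentially fast.

\section{Related Works}

\subsection{The Original Proof}
The only earlier proof we know is the one in \cite{CD}. It groups the updates into blocks and bounds their Frobenius Lipschitz constants on two invariant subspaces, using a trace computation. It then shows that a block contracts strictly if it touches every column, and it applies a theorem of Diaconis and Freedman \cite{DF}. The expectation is identified by proving that an operator is invertible and checking a proposed solution.

We keep the opening observations of \cite{CD}: the signals cancel, and the column averages evolve separately. The fixed-point equation for the expectation also appears there. We rederive all of these below.

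\subsection{Backward Iteration}
Composing random maps in reverse order is a standard device; see Letac \cite{Letac} and Diaconis and Freedman \cite{DF}. Nested images under backward compositions are familiar from Hutchinson's work \cite{Hutchinson}, and Matias and Silva \cite{MS} use their coordinate projections. In those arguments the images shrink to points. For affine maps, following the center of a cube makes that step unnecessary. The coupling in Section~\ref{sec:stationary} is a standard average-contraction argument, of the kind surveyed by Stenflo \cite{Stenflo}.

\subsection{Gossip Models}
Acemoglu, Como, Fagnani, and Ozdaglar \cite{ACFO} and Ravazzi, Frasca, Tempo, and Ishii \cite{RFTI} obtain similar conclusions for random affine models of opinion formation. Updates in those opinion models are convex combinations, whereas Minary updates generally have coefficients of both signs.

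\section{Mathematical Formalism}

We recall the model from \cite{CD}. Write $[b]=\{1,\ldots,b\}$. The data are a \dfn{competency matrix} $C\in[0,1]^{n\times m}$, an integer $k\in[m]$, a \dfn{step size} $\alpha\in(0,1)$, and a fixed initial matrix $\Delta^{(0)}\in\mathbb R^{n\times m}$. (Connor and Defant assume $\alpha<2/3$.)

Let $S^{(1)},S^{(2)},\ldots$ be independent uniformly random $k$-element subsets of $[m]$. Column $j$ is \dfn{active} at time $t$ if $j\in S^{(t)}$, and in that case it receives a random \dfn{signal} $x_j^{(t)}\in[0,1]$. The law of the signals will play no role. For $i\in[n]$, put
\begin{equation}\label{eq:d}
R_i^{(t)}=\frac1k\sum_{r\in S^{(t)}}\left(x_r^{(t)}-C_{i,r}+\Delta_{i,r}^{(t-1)}\right)
\quad\text{and}\quad
d_i^{(t)}=\frac1n\sum_{\ell=1}^nR_\ell^{(t)}-R_i^{(t)}.
\end{equation}
The \dfn{exponential moving average} evolves by the rule
\begin{equation}\label{eq:Delta}
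\Delta_{i,j}^{(t)}=
\begin{cases}
(1-\alpha)\Delta_{i,j}^{(t-1)}+\alpha d_i^{(t)}&\text{if }j\in S^{(t)},\\
\Delta_{i,j}^{(t-1)}&\text{if }j\notin S^{(t)}.
\end{cases}
\end{equation}

For a matrix $M$, we write $\overline M_{i,\cdot}$, $\overline M_{\cdot,j}$, and $\overline{\overline M}$ for the averages of row $i$, of column $j$, and of all entries. We define $M^\dev$ by $M^\dev_{i,j}=M_{i,j}-\overline M_{\cdot,j}$. The letter $S$ always denotes a $k$-element subset of $[m]$, which is uniformly random when it appears inside an expectation.

\section{Exponential Moving Average Limits}\label{sec:limits}

The following is the theorem of Connor and Defant, for all $\alpha\in(0,1)$ and all $\Delta^{(0)}$.

\begin{theorem}\label{thm:main}
The sequence $(\Delta^{(t)})_{t\geq0}$ converges in distribution, and each entry satisfies
\[
\lim_{t\to\infty}\E\left[\Delta_{i,j}^{(t)}\right]
=\left(\frac12-\eta_{m,k}\right)\left(\overline C_{i,\cdot}-\overline{\overline C}\right)+\eta_{m,k}\left(C_{i,j}-\overline C_{\cdot,j}\right),
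\quad\text{where}\quad
\eta_{m,k}=\frac{m-k}{k(m-1)+m-k}.
\]
\end{theorem}

When $m=1$, the right side does not depend on $\eta_{m,k}$, and we read $0/0$ as $0$ here and below.

We begin by subtracting the column averages. Let $Y^{(t)}=(\Delta^{(t)})^\dev$. The signals cancel in \eqref{eq:d}, leaving
\[
d_i^{(t)}=\frac1k\sum_{r\in S^{(t)}}\left(C^\dev_{i,r}-Y_{i,r}^{(t-1)}\right).
\]
Since $\sum_i d_i^{(t)}=0$, the update \eqref{eq:Delta} multiplies the average of each active column by $1-\alpha$. This has two consequences. First, since a column is active with probability $k/m$,
\begin{equation}\label{eq:averages}
\E\left|\Delta^{(t)}_{i,j}-Y^{(t)}_{i,j}\right|=\E\left|\overline\Delta^{(t)}_{\cdot,j}\right|=\left(1-\frac{\alpha k}{m}\right)^t\left|\overline\Delta^{(0)}_{\cdot,j}\right|\longrightarrow0.
\end{equation}
Thus it suffices to prove Theorem~\ref{thm:main} with $Y^{(t)}$ in place of $\Delta^{(t)}$. Second, $Y^{(t)}=F^{S^{(t)}}(Y^{(t-1)})$, where $F^S$ is the affine map on $\mathbb R^{n\times m}$ given by
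\begin{equation}\label{eq:F}
F^S(M)_{i,j}=
\begin{cases}
\displaystyle(1-\alpha)M_{i,j}+\frac\alpha k\sum_{r\in S}\left(C^\dev_{i,r}-M_{i,r}\right)&\text{if }j\in S,\\
M_{i,j}&\text{if }j\notin S.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:cube}
Every $P\in\mathbb R^{n\times m}$ is the center of a closed cube $Q$ such that $F^S(Q)\subseteq Q$ for all $S$.
\end{lemma}

\begin{proof}
For $j\in S$, the coefficients of the entries of $M$ in $F^S(M)_{i,j}$ have absolute values summing to
\begin{equation}\label{eq:rho}
\rho=\left|1-\alpha-\frac\alpha k\right|+(k-1)\frac\alpha k=\max\left\{1-\frac{2\alpha}k,\ 2\alpha-1\right\}<1.
\end{equation}
Choose $K>0$ so that $|F^S(P)_{i,j}-P_{i,j}|\leq(1-\rho)K$ for all $S,i,j$. Let $Q$ be the set of matrices whose entries are within $K$ of the corresponding entries of $P$. If $M\in Q$ and $j\in S$, then
\[
|F^S(M)_{i,j}-P_{i,j}|\leq|F^S(M)_{i,j}-F^S(P)_{i,j}|+|F^S(P)_{i,j}-P_{i,j}|\leq\rho K+(1-\rho)K=K.
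\]
The entries with $j\notin S$ do not change, so $F^S(M)\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ be a cube as in Lemma~\ref{lem:cube} with center $Y^{(0)}$. Compose the updates in reverse order by setting
\[
H_t=F^{S^{(1)}}\circ\cdots\circ F^{S^{(t)}}\quad\text{and}\quad Z^{(t)}=H_t(Y^{(0)}).
\]
The active sets are i.i.d., so $Z^{(t)}$ has the same law as $Y^{(t)}$.

The affine function $M\mapsto H_t(M)_{i,j}$ maps $Q$ onto a compact interval with midpoint $Z^{(t)}_{i,j}$. These intervals are nested because $H_{t+1}(Q)=H_t(F^{S^{(t+1)}}(Q))\subseteq H_t(Q)$. Hence their endpoints converge, and so do their midpoints. Thus, for every outcome of the active sets, $Z^{(t)}$ converges to a matrix $Z$. It follows that $Y^{(t)}$ converges to $Z$ in distribution. Since $Z^{(t)}\in Q$, bounded convergence also gives $\E[Y^{(t)}]\to\E[Z]$.

To compute this limit, fix $i$, and write $e_j=\E[Z_{i,j}]$ and $c_j=C^\dev_{i,j}$. Let $\overline e$ and $\overline c$ be their averages over $j$, so that $\overline c=\overline C_{i,\cdot}-\overline{\overline C}$. The expected increment $\E[Y^{(t)}_{i,j}-Y^{(t-1)}_{i,j}]$ tends to $0$, and $S^{(t)}$ is independent of $Y^{(t-1)}$. Therefore, \eqref{eq:F} yields
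\[
e_j=\E\left[\frac1k\sum_{r\in S}(c_r-e_r)\;\middle|\;j\in S\right]
=\beta(c_j-e_j)+(1-\beta)(\overline c-\overline e),
\quad\text{where}\quad\beta=\frac{m-k}{k(m-1)}.
\]
The second equality holds because, given $j\in S$, each other index lies in $S$ with probability $\frac{k-1}{m-1}$. Averaging over $j$ gives $\overline e=\overline c-\overline e$, so $\overline e=\overline c/2$. Solving for $e_j$, we obtain
\[
e_j=\frac{\beta}{1+\beta}\,c_j+\left(\frac12-\frac\beta{1+\beta}\right)\overline c.
\]
This is the stated formula, since $\beta/(1+\beta)=\eta_{m,k}$.
\end{proof}

\section{The Stationary Distribution}\label{sec:stationary}

Let $\norm M=\sum_{i,j}|M_{i,j}|$. The \dfn{Wasserstein distance} between two laws on $\mathbb R^{n\times m}$ is the infimum of $\E\norm{X-X'}$ over all pairs $(X,X')$ with those marginal laws. With $\rho$ as in \eqref{eq:rho}, let
\[
\gamma=1-\frac km\min\{\alpha,1-\rho\}<1.
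\]

\begin{theorem}
The Markov chain $(\Delta^{(t)})_{t\geq0}$ has exactly one stationary law $\pi$. For each initial matrix, the Wasserstein distance between the law of $\Delta^{(t)}$ and $\pi$ is $O(\gamma^t)$.
\end{theorem}

\begin{proof}
Let $\pi$ be the limiting law of the chain started at $0$. By Section~\ref{sec:limits}, it exists and is supported on a cube. The transition operator $T$ of the chain averages over finitely many affine maps, so it preserves bounded continuous functions $f$. Letting $t\to\infty$ in $\E f(\Delta^{(t+1)})=\E\,Tf(\Delta^{(t)})$ shows that $\pi$ is stationary.

Now take any $\Delta^{(0)}$. Run a second copy $\widetilde\Delta^{(t)}$ with the same active sets, starting from an independent sample of $\pi$, and let $V^{(t)}=(\Delta^{(t)}-\widetilde\Delta^{(t)})^\dev$. Apply the triangle inequality to \eqref{eq:F} and sum over the active columns. Each active entry receives the total weight \eqref{eq:rho}, so
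\[
\sum_{j\in S^{(t)}}|V^{(t)}_{i,j}|\leq\rho\sum_{j\in S^{(t)}}|V^{(t-1)}_{i,j}|.
\]
Each column is active with probability $k/m$, and inactive columns do not change. Hence $\E\norm{V^{(t)}}\leq\gamma\,\E\norm{V^{(t-1)}}$. Together with \eqref{eq:averages} for both copies, this gives $\E\norm{\Delta^{(t)}-\widetilde\Delta^{(t)}}=O(\gamma^t)$, which proves the bound.

In particular, $T^tf\to\int f\,d\pi$ pointwise for every bounded continuous $f$. Any stationary law $\nu$ therefore satisfies $\int f\,d\nu=\int T^tf\,d\nu\to\int f\,d\pi$, so $\nu=\pi$.
\end{proof}

\section{Worked Example}

Take the ``sole expert'' configuration of \cite{CD}, with $n=5$, $m=19$, $k=3$, $\alpha=0.02$, and $\Delta^{(0)}=0$. Here $C_{1,14}=0.9$, and all other competencies are $0.5$. Column $14$ of $C^\dev$ has first entry $0.32$ and remaining entries $-0.08$, and the other columns vanish.

We have $1-\rho=2\alpha/3$ and $|F^S(0)_{i,j}|\leq0.32\alpha/3$, so we may take $K=0.16$ in Lemma~\ref{lem:cube}. Since $\Delta^{(t)}=Y^{(t)}$ in this case, no entry of $\Delta^{(t)}$ ever leaves $[-0.16,0.16]$. As $\eta_{19,3}=8/35$, the expectation of $\Delta^{(t)}_{1,j}$ tends to $0.32\cdot17/70\approx0.078$ for $j=14$ and to $0.32/70\approx0.005$ for $j\neq14$.

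\section{Conclusion}

Both halves of Theorem~\ref{thm:main} rest on the invariant cube. Its symmetry gives convergence in distribution, and its boundedness gives convergence of the expectations. No blocks of updates, matrix identities, or general theorems on random iterations are needed.

The argument also confirms the footnote in \cite{CD} suggesting that any $\alpha\in(0,1)$ can be allowed. The endpoint $\alpha=1$ cannot be included. If $\alpha=1$, $k=m$, and $\Delta^{(0)}=0$, then $\Delta^{(t)}_{i,j}$ alternates between $0$ and $\overline C_{i,\cdot}-\overline{\overline C}$, so the process fails to converge whenever two rows of $C$ have different averages.

\end{document}
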